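\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TDP}{\mathrm{TDP}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
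\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{Second-order optimality for conformal novelty detection\\
in regular two-group models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much power can be gained over the Benjamini--Hochberg (BH) procedure in novelty
detection with $n$ calibration points and $m$ test points, if the false discovery rate (FDR)
must be controlled for every distribution. Power is the expected number of true discoveries
in a fixed two-group model with null proportion $\pi_0$, and competitors may be designed with
full knowledge of this model. We assume that the score is ordered as the likelihood ratio,
and that the limiting power curve is smooth and strictly curved at the working level and lies
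strictly below the corresponding tangent elsewhere. With $\tau=nm/(n+m)$, we prove that no
procedure guaranteeing $\FDR\le\pi_0\alpha$ beats conformal BH, after a randomised rounding
correction, by more than $O(m(\log\tau/\tau)^{3/2})$ true discoveries. This number tends to
zero when $n\gtrsim m$, and the result covers the ordinary BH procedure with a known null
distribution. We compute the leading term of the loss with respect to the oracle, and we show
that BH asymptotically minimises the mean squared error of the false discovery proportion
among the nearly most powerful procedures of this class. Under the weaker requirement
$\FDR\le\alpha$ we also find the leading term of the loss. It is attained by a Storey-type
procedure with model-dependent water-filling weights.
\end{abstract}

\noindent\textbf{Keywords:} conformal $p$-values, false discovery rate, deficiency, least
favourable distribution, multiple testing, Storey estimator.

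\section{Introduction}

\subsection{Background}

In novelty detection, a calibration sample of $n$ null observations is used to decide which
of $m$ test observations are not null. A standard solution is to rank each test score among
the calibration scores and to pass the resulting conformal $p$-values to the procedure of
\citet{BH95}. Whatever the distribution of the data, the FDR is then at most $\pi_0\alpha$,
where $\pi_0$ is the proportion of nulls \citep{WBC17,MR22,Bates23}.

\citet{Gazin24} described the fluctuations of this method when $n$ and $m$ both grow. Its
false and true discovery proportions (FDP and TDP) are asymptotically Gaussian at the rate
$\tau^{1/2}$, where
\[
\tau=\tau_{n,m}=\frac{nm}{n+m},
\]
and each variance has a part coming from the test sample and a part coming from the shared
calibration sample. He also proposed to use these limits to design more powerful methods.

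This raises the question of what can be gained. Are these fluctuations, and the power they
cost, a feature of conformal BH, or must every distribution-free method pay for them?

\subsection{Aim and contributions}

We fix a two-group model $\theta$ and maximise the expected number of true discoveries under
$\theta$ over \emph{all} procedures whose FDR guarantee holds under \emph{every} model. A
competitor may be randomised, may use the raw observations instead of ranks, and may be
tailored to $\theta$. Our optimality results use two assumptions on $\theta$: the score is
ordered as the likelihood ratio, and the limiting power curve satisfies a smoothness and
concavity condition at the working level (Assumptions~\ref{as:score} and~\ref{as:curve}).
Under these assumptions our contributions are as follows.

\begin{enumerate}
\item Among procedures with $\FDR\le\pi_0\alpha$, conformal BH with a rounding correction is
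optimal up to $O(m(\log\tau/\tau)^{3/2})$ true discoveries (Theorem~\ref{thm:BH}). When
$n\gtrsim m$, this is a vanishing fraction of \emph{one} discovery, out of a number of order
$m$. No correction is needed if $\alpha(n+1)/m$ is an integer or if the null distribution is
known.
\item We compute the leading term of the number of discoveries that this distribution-free
guarantee costs with respect to the oracle (Theorem~\ref{thm:price}). It has the form
$c_1m/n+c_2$ with explicit constants.
\item The FDP variance of conformal BH is an efficiency bound for the procedures of this
class that lose $o(m/\sqrt\tau)$ true discoveries. Those that lose $o(m/\tau)$ have the same
FDP and TDP as BH up to $o_P(\tau^{-1/2})$ (Theorem~\ref{thm:FDP}).
\item Among procedures with $\FDR\le\alpha$, which may adapt to $\pi_0$, the cost with
respect to the oracle at the identifiable level is of order $mh$, where $h$ solves a
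water-filling equation. We find its leading term and a weighted Storey procedure that attains
it (Theorem~\ref{thm:adaptive}). The weights depend on $\theta$, but the FDR guarantee does
not. If the likelihood ratio is minimal on a set of positive probability, Storey's procedure
based on that set is optimal up to $o(m/\tau)$ (Corollary~\ref{cor:Storey}).
\end{enumerate}

These statements hold at each such $\theta$ and are not minimax statements. In particular, a
competitor cannot be superefficient at a model of its choice. The proof constructs one least
favourable model $\wt\theta$, so close to $\theta$ that their likelihood ratio tends to one.
The small fluctuations of this ratio are chosen so that BH almost maximises the
Neyman--Pearson Lagrangian for power under $\theta$ and FDR under $\wt\theta$.

\subsection{Relation to previous work}

When the model is known, thresholding the local false discovery rate is optimal for the
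marginal FDR \citep{SC07}. \citet{HR21} derived the oracle for the FDR itself, and our
Lagrangian reduces to the one for their problem when $\wt\theta=\theta$. \citet{NW23} showed
that the first-order optimal trade-off is a convexification which may require randomisation.
This is the reason for the global part of Assumption~\ref{as:curve}. The problem closest to
ours is that of \citet{RHPA22}, who maximise power under strong error control by
infinite-dimensional linear programming and compute solutions for a small number of tests. We
solve a nonparametric problem of this type for large $m$.

Other optimality results for BH concern detection boundaries and limiting risks in sparse
models \citep{AC17,ACR24}. In the conformal setting, \citet{MR22} determined the order of the
calibration size needed to mimic BH with a known null, and \citet{MLMR24} identified the
likelihood ratio as the best score and showed how to learn it. Here the comparison is made at
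the scale of individual discoveries, in the spirit of the deficiency of \citet{HL70}. To our
knowledge, Theorems~\ref{thm:BH} and~\ref{thm:adaptive} are new even for a known null
distribution.

Several of our tools are known. The leave-one-out computation of the FDR is standard, see
\citet{MLMR24} for conformal $p$-values. The linearisation of BH is that of \citet{Neu08} and
\citet{Gazin24}, with a remainder of the type introduced by \citet{Bah66}. Our adaptive
procedure modifies that of \citet{STS04}. Estimators of $\pi_0$ with non-binary weights appear
in \citet{PC06}, and \citet{GR26} study recent variants of Storey's estimator with
finite-sample control. \citet{DF26} study other randomisations against the discreteness of
conformal $p$-values.

\section{Preliminaries}

\subsection{Novelty detection setting}

A model is a triple $\theta=(\pi_0,P_0,P_1)$, where $\pi_0\in(0,1)$ and $P_0,P_1$ are
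probability measures on a measurable space $\mathcal Z$. The calibration points
$Y_1,\dots,Y_n$ are i.i.d.\ with law $P_0$. Independently, the pairs $(H_i,X_i)$,
$1\le i\le m$, are i.i.d., with $H_i\in\{0,1\}$, $\P(H_i=0)=\pi_0$ and $X_i\sim P_{H_i}$ given
$H_i$. The labels $H_i$ are not observed, and $\cH_h=\{i:H_i=h\}$ for $h=0,1$. We allow
$n=\infty$. This means that $P_0$ is fixed and known, and then $\tau=m$ and $1/n=0$.

A procedure is a subset $R$ of $\{1,\dots,m\}$ that depends measurably on the observations
and on independent randomness. We write
\[
\FDP(R)=\frac{|R\cap\cH_0|}{|R|\vee1},\qquad \TDP(R)=\frac{|R\cap\cH_1|}{|\cH_1|\vee1},
\]
and $\FDR_\theta(R)=\E_\theta\FDP(R)$, $\TD_\theta(R)=\E_\theta|R\cap\cH_1|$. For
$\alpha\in(0,1)$, the two classes of distribution-free procedures are
\[
\cB_\alpha=\{R:\FDR_\theta(R)\le\pi_0\alpha\text{ for all }\theta\},\qquad
\cC_\alpha=\{R:\FDR_\theta(R)\le\alpha\text{ for all }\theta\}.
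\]
A procedure with FDR at most $\alpha|\cH_0|/m$, or at most $\alpha$, for every fixed
configuration of labels belongs to $\cB_\alpha$, or $\cC_\alpha$, respectively. The oracle at
level $\gamma$ has to respect only one constraint, and its power is
\[
\TD^*_\theta(\gamma)=\sup\{\TD_\theta(R):\FDR_\theta(R)\le\gamma\}.
\]

Let $Q=\pi_0P_0+(1-\pi_0)P_1$, and let $\ell=\pi_0\,dP_0/dQ$ be the local false discovery
rate. We write $Qg=\int g\,dQ$ and $\av{g}{R}=(|R|\vee1)^{-1}\sum_{i\in R}g(X_i)$. Given the
observations, the labels are independent and $H_i=0$ with probability $\ell(X_i)$. Hence
\begin{equation}\label{eq:posterior}
\FDR_\theta(R)=\E_\theta\av{\ell}{R},\qquad
\TD_\theta(R)=\E_\theta\sum_{i\in R}(1-\ell(X_i)).
\end{equation}

\subsection{Procedures}\label{sec:procedures}

Fix a score $S:\mathcal Z\to\mathbb R$, with ties broken by independent uniform variables
attached to the points. With $N=n+1$, the conformal $p$-values are
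$p_i=(1+\#\{k:S(Y_k)>S(X_i)\})/N$. For $n=\infty$ we use the exact $p$-values, which are
uniform under $P_0$. For nondecreasing critical values $t(1),\dots,t(m)$, the step-up set is
\[
\SU(t)=\{i:p_i\le t(K)\},\qquad K=\max\{k:\#\{i:p_i\le t(k)\}\ge k\}.
\]
It has $K$ elements, and it is empty if no $k\ge1$ qualifies. Conformal BH at level $a$ is
$\BH_a=\SU(t_a)$ with $t_a(k)=ak/m$.

Since the $p$-values lie on a grid, $\BH_a$ can leave $O(1/n)$ of its FDR budget unused, which
matters at our scale. We therefore define a corrected procedure $\BH^+_a$. Round the critical
values upwards, $t_a^+(k)=\lceil Nak/m\rceil/N$, and let $K=|\SU(t_a^+)|$. If $K=0$, reject
nothing. Otherwise set
\begin{equation}\label{eq:BHplus}
\varepsilon=\Big(1-\frac{t_a(K)}{t_a^+(K)}\Big)^{1/2},\qquad
\BH_a^+=\begin{cases}\SU(t_a^+)&\text{with probability }1-\varepsilon,\\
\BH_{a/(1+\varepsilon)}&\text{with probability }\varepsilon.\end{cases}
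\end{equation}
We call these two sets the first and second candidates. If $aN/m$ is an integer, then
$\BH_a^+=\BH_a$. For $n=\infty$ we set $t_a^+=t_a$, so that again $\BH^+_a=\BH_a$.

The adaptive version depends on a measurable weight $w:\mathcal Z\to[0,1]$. The procedure
$\BH^w_\alpha$ replaces $p_i$ by $+\infty$ whenever $w(X_i)>0$, and then runs $\BH^+_{\wh a}$
at the level
\begin{equation}\label{eq:level}
\wh a=\alpha\cdot\frac1N\sum_{k=1}^n w(Y_k)\cdot m\int_0^1\prod_{i=1}^m\big(1-t\,w(X_i)\big)\,dt .
\end{equation}
For $n=\infty$, the calibration average is replaced by $P_0w$. If $w=\ind_B$, the integral
equals $1/(1+\#\{i:X_i\in B\})$. For $n=\infty$ and $B$ a set of the form $\{S<s_0\}$, this is
the procedure of \citet{STS04}.

\begin{proposition}\label{prop:valid}
For all $S$, $w$, $n$ and $m$, we have $\BH_\alpha,\BH^+_\alpha\in\cB_\alpha$ and
$\BH^w_\alpha\in\cC_\alpha$. The respective FDR bounds $\alpha|\cH_0|/m$ and $\alpha$ also hold
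conditionally on the labels and on the novelties.
\end{proposition}

Proposition~\ref{prop:valid} is proved in Appendix~\ref{app:valid}.

\subsection{Assumptions on the model}\label{sec:assumptions}

The following assumptions concern only the model $\theta$ at which power is evaluated.

\begin{assumption}\label{as:score}
The score $S$ has a continuous distribution under $Q$, and $\ell$ is a nonincreasing function
of $S$.
\end{assumption}

For real observations, this is the usual monotone likelihood ratio condition. On a general
space, it says that $S$ orders the points as the likelihood ratio does. The variable
$U(x)=Q(S\ge S(x))$ is uniform under $Q$. Put
\[
\Lambda(r)=Q(\ell\,\ind_{U\le r}),\qquad f(r)=\Lambda(r)/r,\qquad r\in(0,1].
\]
Then $\Lambda$ is convex and $\ell=\Lambda'(U)$ almost surely. Rejecting the proportion $r$ of
test points with the highest scores gives an FDP close to $f(r)$ and about $m(r-\Lambda(r))$
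true discoveries. The \emph{power curve} $\beta$ is the curve
$r\mapsto(f(r),r-\Lambda(r))$, completed by the origin, which corresponds to rejecting nothing.

\begin{assumption}[at the level $\gamma$]\label{as:curve}
There is $q\in(0,1)$ with $f(q)=\gamma$. The function $\Lambda$ is of class $C^3$ near $q$, and
$\Lambda''(q)>0$. With
\[
\ell_*=\Lambda'(q)\in(\gamma,1),\qquad\lambda=\frac{q(1-\ell_*)}{\ell_*-\gamma},\qquad
\varphi(r)=r-\Lambda(r)-\lambda f(r),
\]
we have $\varphi(q)>0$, $\varphi(r)<\varphi(q)$ for all $r\in(0,1]\setminus\{q\}$, and
$\kappa:=-\varphi''(q)>0$.
\end{assumption}

Viewing $\beta$ as a function near $\gamma$, we have $\lambda=\beta'(\gamma)$. The assumption
says that $\beta''(\gamma)<0$ and that the rest of the power curve lies strictly below the
tangent at $\gamma$. We will use the quantities
\begin{equation}\label{eq:constants}
\begin{gathered}
A=\{U\le q\},\qquad \T=P_0(A)=\frac{\gamma q}{\pi_0},\qquad
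\rho=-\frac{\gamma\beta''(\gamma)}{\beta'(\gamma)}=\frac{\kappa\gamma q}{(1-\ell_*)(\ell_*-\gamma)},\\
\psi=\frac1q\Big(2-\rho+\frac{\ell-\ell_*}{\ell_*-\gamma}\Big)\ind_A .
\end{gathered}
\end{equation}
Here $\T$ is the limiting $p$-value threshold. Since $Q(\ell\ind_A)=\gamma q$, we have
$Q\psi=1-\rho$.

\begin{remark}\label{rem:necessary}
A global condition cannot be avoided. Suppose that the point of the power curve at
$\gamma=\pi_0\alpha$ lies strictly below the least concave majorant of the curve. Then a
suitable coin toss between two BH procedures with different levels belongs to $\cB_\alpha$ and,
by the law of large numbers, beats $\BH_\alpha$ by a number of true discoveries of order $m$.
\end{remark}

\begin{example}\label{ex:Lehmann}
Let $P_0$ be uniform on $(0,1)$, let $P_1$ have c.d.f.\ $t^a$ with $0<a<1/2$, and let
$S(x)=-x$. With $\pi_1=1-\pi_0$ and $b=a/(1-a)$,
\[
\beta(\gamma)=\pi_1\Big(\frac{\pi_1\gamma}{\pi_0(1-\gamma)}\Big)^b,\qquad
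\rho=\frac{1-b-2\gamma}{1-\gamma},\qquad 0<\gamma<\pi_0 .
\]
The curve is concave up to $(1-b)/2$ and convex afterwards. Hence Assumption~\ref{as:curve}
holds if $\gamma<(1-b)/2$ and the tangent at $\gamma$ passes above the point $(\pi_0,\pi_1)$.
This is the case for all small $\gamma$, and for instance for $a=1/4$, $\pi_0=0.7$,
$\gamma=0.07$.
\end{example}

From now on $\theta$, $S$ and $\alpha$ are fixed, and $\tau\to\infty$ with no condition on the
ratio $n/m$. Inequalities are stated for $\tau$ large enough. The positive constants $c,C$, and
those hidden in $O(\cdot)$, depend only on $(\theta,S,\alpha)$ and never on the competing
procedure.

\section{Optimality of the conformal BH procedure}\label{sec:BH}

\subsection{Main results}

\begin{theorem}\label{thm:BH}
Under Assumptions~\ref{as:score} and~\ref{as:curve} with $\gamma=\pi_0\alpha$, we have
\[
0\le\sup_{R\in\cB_\alpha}\TD_\theta(R)-\TD_\theta(\BH^+_\alpha)
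\le C\,m\Big(\frac{\log\tau}{\tau}\Big)^{3/2}.
\]
The same holds for $\BH_\alpha$ with an additional term $Cm/n$ on the right.
\end{theorem}

Theorem~\ref{thm:BH} is proved in Section~\ref{sec:proofmain}. The bound for $\BH_\alpha^+$
tends to zero as soon as $n/(m^{2/3}\log m)\to\infty$. This includes the over-calibrated and
proportional regimes of \citet{Gazin24} and part of the under-calibrated regime. With a known
null distribution, the ordinary BH procedure is within $O(m^{-1/2}\log^{3/2}m)$ true
discoveries of the optimum.

Given the score, $\BH^+_\alpha$ does not depend on $\theta$. It is therefore optimal
simultaneously at all the models that satisfy the assumptions. For expected power in
$\cB_\alpha$, knowledge of the model is useful only for ordering the observations.

We next compare with the oracle.

\begin{theorem}\label{thm:price}
Under the assumptions of Theorem~\ref{thm:BH}, we have
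\[
\TD^*_\theta(\gamma)-\sup_{R\in\cB_\alpha}\TD_\theta(R)
=\frac{\lambda\gamma}{2}\Big(\rho\,\frac{1-\T}{\T}\,\frac mn+\frac{\Var_Q\psi}{\rho}\Big)
+o\Big(\frac m\tau\Big).
\]
\end{theorem}

Theorem~\ref{thm:price} is proved in Section~\ref{sec:proofprice}. The first term equals
$\frac m2|\beta''(\gamma)|$ times $\gamma^2(1-\T)/(n\T)$, which is the calibration part of the
FDP variance found by \citet{Gazin24}. Thus the power lost to the calibration noise of BH is
lost by every procedure in $\cB_\alpha$. The second term is a constant number of discoveries,
which is lost even when $P_0$ is known.

\subsection{Consequences for the false discovery proportion}

Define
\[
V_{n,m}=\alpha^2\pi_0\Big(\frac1m+\frac{\pi_0}n\Big)\frac{1-\T}{\T}+\frac{\alpha^2\pi_0(1-\pi_0)}m .
\]
The first term is the variance obtained by \citet{Gazin24} with fixed labels. The second is
the variance of $\alpha|\cH_0|/m$, which appears because our labels are random.

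\begin{theorem}\label{thm:FDP}
Under the assumptions of Theorem~\ref{thm:BH}, let $R=R_{n,m}\in\cB_\alpha$.
\begin{enumerate}
\item[(i)] If $\TD_\theta(R)\ge\TD_\theta(\BH_\alpha^+)-o(m/\sqrt\tau)$, then
\[
\E_\theta\big(\FDP(R)-\pi_0\alpha\big)^2\ge(1+o(1))\,V_{n,m}.
\]
Equality holds for $R=\BH_\alpha$.
\item[(ii)] If $\TD_\theta(R)\ge\TD_\theta(\BH_\alpha^+)-o(m/\tau)$, then
$\FDP(R)-\FDP(\BH_\alpha)$ and $\TDP(R)-\TDP(\BH_\alpha)$ are $o_P(\tau^{-1/2})$ under $\theta$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:FDP} is proved in Section~\ref{sec:proofFDP}. It requires no regularity of
$R$, since the distribution-free guarantee takes the place of the usual unbiasedness
condition. By (ii), the Gaussian limits of conformal BH are shared by every second-order
optimal procedure in $\cB_\alpha$.

\section{Optimal adaptation to the proportion of nulls}\label{sec:adaptive}

\subsection{Additional notation}

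We now consider the larger class $\cC_\alpha$. Let $\lmax=\esssup_Q\ell$, choose a version of
$\ell$ bounded by $\lmax$, and put $\bar\pi_0=\pi_0/\lmax$. Under our assumptions
$\bar\pi_0<1$, and the same law of the observations is produced by a model with null
proportion $\bar\pi_0$ and local false discovery rate $\ell/\lmax$. By \eqref{eq:posterior},
every $R\in\cC_\alpha$ thus satisfies $\FDR_\theta(R)\le\alpha\lmax$. We call
$\gamma=\alpha\lmax$ the identifiable level. It equals $\alpha$ when $\lmax=1$.

With the constants \eqref{eq:constants} taken at this level, define $h=h_{n,m}>0$ and the
weight $w_h$ by
\begin{equation}\label{eq:water}
Q\Big[\Big(\frac{\ell}{\lmax}-1+h\Big)_+\Big]=\rho\Big(\frac1m+\frac{\bar\pi_0}n\Big),\qquad
w_h=\frac1h\Big(\frac{\ell}{\lmax}-1+h\Big)_+\in[0,1].
\end{equation}
The left side of the equation is continuous and increasing in $h$, from $0$ to $\infty$, and
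is at most $h$. Hence $h$ is well defined, $h\to0$, and $h\ge c/\tau$.

\subsection{Main result}

\begin{theorem}\label{thm:adaptive}
Under Assumptions~\ref{as:score} and~\ref{as:curve} with $\gamma=\alpha\lmax$, we have
\begin{equation}\label{eq:adaptopt}
0\le\sup_{R\in\cC_\alpha}\TD_\theta(R)-\TD_\theta(\BH^{w_h}_\alpha)\le C\,m\big(h\log(1/h)\big)^{3/2}
\end{equation}
and
\begin{equation}\label{eq:adaptprice}
\TD^*_\theta(\gamma)-\sup_{R\in\cC_\alpha}\TD_\theta(R)
=\lambda\gamma\Big[mh\Big(1-\frac{Qw_h^2}{2Qw_h}\Big)+\frac{\rho}{2\T}\,\frac mn
+\frac{Q\psi^2-1}{2\rho}\Big]+o(mh).
\end{equation}
The right side of \eqref{eq:adaptprice} lies between $c\,mh$ and $C\,mh$.
\end{theorem}

Theorem~\ref{thm:adaptive} is proved in Sections~\ref{sec:proofmain} and~\ref{sec:proofprice}.
It makes no assumption on the way $\ell$ approaches its supremum. Unlike $\BH_\alpha^+$, the
optimal procedure uses $\theta$ beyond the score, through $w_h$. By
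Proposition~\ref{prop:valid}, a misspecified weight affects only its power.

\subsection{Applications}

\begin{corollary}\label{cor:Storey}
Under the assumptions of Theorem~\ref{thm:adaptive}, suppose that $B=\{\ell=\lmax\}$ has
positive $Q$-probability. Then $h$ is of order $1/\tau$, and
\[
\sup_{R\in\cC_\alpha}\TD_\theta(R)-\TD_\theta(\BH^{\ind_B}_\alpha)=o(m/\tau).
\]
\end{corollary}

For instance, suppose that the null is known and that the alternative $p$-values have a
nonincreasing density with support $[0,b]$, $b<1$. Under Assumption~\ref{as:curve}, no
procedure in $\cC_\alpha$ beats Storey's procedure with parameter $b$ by more than $o(1)$ true
discoveries.

If $Q(B)=0$, then $h\tau\to\infty$ and adaptation is more expensive, even for a procedure that
has guessed $\theta$ correctly. If $Q(\ell>\lmax-t)$ is of order $t^{\nu}$ as $t\to0$, then $h$
is of order $\tau^{-1/(1+\nu)}$. In Example~\ref{ex:Lehmann}, $\nu=1$ and the cost is of order
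$m/\sqrt\tau$. For $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu,1)$ with $\mu>0$, we have
$\lmax=1$ and $\log Q(\ell>1-t)\sim-\log^2t/(2\mu^2)$. At the levels where
Assumption~\ref{as:curve} holds, the cost is then $m\exp(-(\mu+o(1))\sqrt{2\log\tau})$.

\section{Proofs}

Expectations without a subscript are taken under $\theta$.

\subsection{Linear expansions}\label{sec:expansions}

We treat two cases together. In each of them, $\wh R$ denotes our procedure and $\eta\to0$ is a
scale parameter.
\begin{itemize}
\item Case (B): $\wh R=\BH^+_\alpha$, $\gamma=\pi_0\alpha$ and $\eta=1/\tau$.
\item Case (W): $\wh R=\BH^w_\alpha$ and $\gamma=\alpha\lmax$. The weight $w$ is a nondecreasing
function of $U$ and satisfies, for a fixed $z_0\in(q,1)$,
\begin{equation}\label{eq:W}
w=0\text{ on }\{U\le z_0\},\qquad \ell\ge(1-\eta)\lmax\text{ on }\{w>0\},\qquad \tau\,Qw\ge c/\eta .
\end{equation}
\end{itemize}
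Since $\Lambda''(q)>0$, we can take $z_0>q$ with $\Lambda'(z_0)<\lmax$. Then \eqref{eq:W} holds
for $w=w_h$ with $\eta=h$. In Corollary~\ref{cor:Storey}, it holds for $w=\ind_B$ with
$\eta=1/\tau$. It implies that $P_0w=Q(\ell w)/\pi_0=(1+O(\eta))Qw/\bar\pi_0$. In both cases
$1/\tau\le C\eta$, and we put
\[
\delta=\big(\eta\log(1/\eta)\big)^{1/2}.
\]

Let $\wh P$ and $\wh Q$ be the empirical measures of the calibration and test samples, with
$\wh P=P_0$ if $n=\infty$. Let $s=0$ in case (B) and $s=\wh Qw/Qw-\wh Pw/P_0w$ in case (W).
Define the centred statistics
\[
D=\wh Q(A)-q,\qquad\xi=(\wh Q-Q)\big((\ell-\ell_*)\ind_A\big),\qquad\zeta=\frac{\wh P(A)}{\T}-1+s,
\]
\begin{equation}\label{eq:xy}
\wh x=\frac{\ell_*D-\gamma q\zeta}{\ell_*-\gamma},\qquad
y=\rho\zeta+(\wh Q-Q)\psi=\rho\zeta+\frac{(2-\rho)D}q+\frac{\xi}{q(\ell_*-\gamma)}.
\end{equation}
Let $U_{(1)}<\dots<U_{(m)}$ be the ordered values $U(X_i)$. The \emph{top set} of size $k$
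consists of the indices of the $k$ smallest of them.

\begin{lemma}\label{lem:event}
There is an event $\Omega$, determined by the observations, with $\P(\Omega^c)\le\eta^8$ and on
which the following hold.
\begin{enumerate}
\item[(a)] $D$, $\xi$ and $\zeta$ are $O(\delta)$. In case (W), $\wh Qw/Qw$ and $\wh Pw/P_0w$ are
$1+O(\delta)$.
\item[(b)] $U_{(\lceil mr\rceil)}=r-D+O(\delta|r-q|^{1/2}+\delta^{3/2})$, uniformly in $r\in(0,1]$.
\item[(c)] The first candidate of $\wh R$ is a top set of size $m(q+\wh x+O(\delta^{3/2}))$, and
so is $\BH_\alpha$ in case (B). The second candidate is a top set of size $m(q+O(\delta))$, and
$\varepsilon=O(\delta)$.
\end{enumerate}
\end{lemma}

We will perturb $\theta$ as follows. Let $u,v$ be functions bounded by $1/2$ with $P_0u=Qv=0$,
and with $u=0$ if $n=\infty$. Let $\wt\pi_0>0$ be such that
\begin{equation}\label{eq:tilt}
\wt\ell=\frac{\wt\pi_0}{\pi_0}\,\ell\,\frac{1+u}{1+v}
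\end{equation}
is at most $1$ almost surely and is smaller than $1$ on $A$. Put $\wt P_0=(1+u)P_0$ and
$\wt Q=(1+v)Q$. Then $\wt Q-\wt\pi_0\wt P_0=(1-\wt\ell)\wt Q$ is a nonzero positive measure. So
there is a model $\wt\theta$ with null proportion $\wt\pi_0$, null law $\wt P_0$, mixture $\wt Q$
and local false discovery rate $\wt\ell$. The likelihood ratio of the observations is
\begin{equation}\label{eq:LR}
L=\prod_{k}(1+u(Y_k))\prod_{i}(1+v(X_i)),\qquad\text{with}\quad \E L^2\le\exp(nP_0u^2+mQv^2),
\end{equation}
where the calibration terms are omitted if $n=\infty$. By \eqref{eq:posterior},
$\FDR_{\wt\theta}(R)=\E[L\av{\wt\ell}{R}]$ for every procedure $R$.

\begin{lemma}\label{lem:exact}
If $\E L^2\le C$, then
\[
\FDR_{\wt\theta}(\wh R)=\wt\pi_0\alpha+O(\delta^3)\ \text{ in case (B)},\qquad
\FDR_{\wt\theta}(\wh R)=\alpha\frac{\wt Q(\wt\ell w)}{\wt Qw}+O(\delta^3)\ \text{ in case (W)}.
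\]
In case (B) we also have $\FDR_{\wt\theta}(\BH_\alpha)=\wt\pi_0\alpha+O(1/n+\delta^3)$.
\end{lemma}

Lemmas~\ref{lem:event} and~\ref{lem:exact} are proved in Appendices~\ref{app:event}
and~\ref{app:exact}. Lemma~\ref{lem:exact} applies in particular to $\wt\theta=\theta$.

\subsection{The Lagrangian}

For a number $L>0$ and a function $g$, define
\[
\Phi(R)=\frac1m\sum_{i\in R}(1-\ell(X_i))-\lambda L\av{g}{R}.
\]
Let $\wh\Lambda(r)=\int_0^r\Lambda'(U_{(\lceil mt\rceil)})\,dt$ and
\[
e(R)=\frac1m\sum_{i\in R}\ell(X_i)-\wh\Lambda(|R|/m).
\]
The quantity $e(R)$ is nonnegative, and it vanishes for top sets.

\begin{lemma}\label{lem:Lagrange}
On $\Omega$, suppose that $L=1+y_0+O(\delta^2)$ with $y_0=O(\delta)$, and that
$\|g-\ell\|_\infty=O(\eta)$. Put
\[
r^*=q+\wh x+\frac{1-\ell_*}{\kappa}(y-y_0),\qquad d(R)=\frac{|R|}m-r^*,
\]
and let $R^*$ be the top set of size $\lceil mr^*\rceil$. Then every set $R$ satisfies
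\begin{align}
|R\triangle R^*|/m&\le C\big(e(R)^{1/2}+|d(R)|+\delta\big),\label{eq:symdiff}\\
\Phi(R)-\Phi(R^*)&\le-c\big(d(R)^2+e(R)\big)+C\delta^3.\label{eq:growth}
\end{align}
If $R$ is a top set and $d(R)=O(\delta)$, then
\begin{equation}\label{eq:local}
\Phi(R)-\Phi(R^*)=-\frac\kappa2d(R)^2+O\big(\delta^{3/2}|d(R)|+\delta^3\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $r=|R|/m$ and $d=d(R)$. Note that $r^*=q+O(\delta)$ and $1/m=O(\delta^2)$.

\emph{Step 1: proof of \eqref{eq:symdiff}.} The function $\Lambda'$ is bounded and
nondecreasing, and it has a positive derivative at $q$. Hence
$c\le(\Lambda'(z)-\ell_*)/(z-q)\le C$ for all $z\neq q$. The case $R=\emptyset$ is clear, so let
$k=|R|\ge1$. Suppose that $m\omega$ elements of $R$ lie outside the top set of size $k$. Their
ranks are at least $k+1,\dots,k+m\omega$, and they replace elements of rank at most $k$. By
Lemma~\ref{lem:event}(b),
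\[
e(R)\ge\frac1m\sum_{i=1}^{m\omega}\big(\Lambda'(U_{(k+i)})-\Lambda'(U_{(k)})\big)
\ge c\,\omega^2-C\omega(\delta+|r-q|).
\]
So $\omega\le C(e(R)^{1/2}+|d|+\delta)$. Since $|R\triangle R^*|/m\le2\omega+|d|+1/m$,
\eqref{eq:symdiff} follows.

\emph{Step 2: reduction to one variable.} Let $\wh\varphi(r)=r-\wh\Lambda(r)(1+\lambda L/r)$ and
$\wh\varphi(0)=0$. For $R\ne\emptyset$,
\begin{equation}\label{eq:decomp}
\Phi(R)=\wh\varphi(r)-e(R)(1+\lambda L/r)-\lambda L\av{g-\ell}{R},
\end{equation}
and $\Phi(\emptyset)=0$. Since $|R^*|\ge cm$, every $R$ satisfies
\begin{equation}\label{eq:perturb}
|\av{g-\ell}{R}-\av{g-\ell}{R^*}|\le C\eta\,|R\triangle R^*|/m.
\end{equation}

\emph{Step 3: the derivative of $\wh\varphi$.} For $x$ in a fixed neighbourhood of $0$, let
$E_x=x^2+\delta|x|^{1/2}+\delta^{3/2}$. Lemma~\ref{lem:event}(b) gives, for almost every $x$,
\[
\wh\Lambda'(q+x)=\ell_*+\Lambda''(q)(x-D)+O(E_x).
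\]
Moreover $\wh\Lambda(q+D)=\wh Q(\ell\ind_A)=\gamma q+\xi+\ell_*D$. Integrating from $D$ to $x$, we
get
\begin{equation}\label{eq:Lambdahat}
\wh\Lambda(q+x)=\gamma q+\xi+\ell_*x+O(x^2+\delta^2).
\end{equation}
We insert these two expansions in
\[
\wh\varphi'(r)=1-\wh\Lambda'(r)(1+\lambda L/r)+\lambda L\wh\Lambda(r)/r^2
\]
and use the identities $\lambda(\ell_*-\gamma)/q=1-\ell_*$ and
$\kappa=\Lambda''(q)(1+\lambda/q)-2(1-\ell_*)/q$. The constant term vanishes, and
\begin{align*}
\wh\varphi'(q+x)
&=-\kappa(x-D)+(1-\ell_*)\Big(\frac{2D}q+\frac{\xi}{q(\ell_*-\gamma)}-y_0\Big)+O(E_x)\\
&=-\kappa(x-D)-(1-\ell_*)\rho\Big(\zeta-\frac Dq\Big)+(1-\ell_*)(y-y_0)+O(E_x).
\end{align*}
By \eqref{eq:constants} and \eqref{eq:xy}, $(1-\ell_*)\rho(\zeta-D/q)=\kappa(D-\wh x)$. Therefore,
for $t$ in a fixed neighbourhood of $0$,
\begin{equation}\label{eq:derivative}
\wh\varphi'(r^*+t)=-\kappa t+O\big(t^2+\delta|t|^{1/2}+\delta^{3/2}\big).
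\end{equation}
For $t=O(\delta)$ the remainder is $O(\delta^{3/2})$. Integrating, and using \eqref{eq:decomp} and
\eqref{eq:perturb}, gives \eqref{eq:local}.

\emph{Step 4: proof of \eqref{eq:growth}.} For a small fixed $t_0>0$ and $|t|\le t_0$, the
remainder in \eqref{eq:derivative} is at most $\kappa|t|/4+C\delta^{3/2}$. Integrating, we find for
$|d|\le t_0$
\begin{equation}\label{eq:phigrowth}
\wh\varphi(r)\le\wh\varphi(|R^*|/m)-c\,d^2+C\delta^3 .
\end{equation}
Now let $|d|>t_0$. If $r\le\varphi(q)/2$, then $\wh\varphi(r)\le r\le\varphi(q)/2$. Otherwise we use
$\|\wh\Lambda-\Lambda\|_\infty=O(\delta)$, which follows from Lemma~\ref{lem:event}(b) because
$\Lambda'$ is monotone and bounded. With Assumption~\ref{as:curve} and the continuity of
$\varphi$, it gives $\wh\varphi(r)=\varphi(r)+O(\delta)\le\varphi(q)-c$. As
$\wh\varphi(|R^*|/m)=\varphi(q)+O(\delta)$, inequality \eqref{eq:phigrowth} holds for all $r$.
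Combining it with \eqref{eq:symdiff}, \eqref{eq:decomp} and \eqref{eq:perturb},
\[
\Phi(R)-\Phi(R^*)\le-c\,d^2-e(R)+C\delta^3+C\eta\big(e(R)^{1/2}+|d|+\delta\big).
\]
The last term is at most $(c\,d^2+e(R))/2+C\delta^3$, which proves \eqref{eq:growth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:BH} and of \eqref{eq:adaptopt}}\label{sec:proofmain}

By Lemmas~\ref{lem:event}(c) and~\ref{lem:Lagrange}, our procedure almost maximises $\Phi$ when
$y_0=y$. We therefore look for a model whose likelihood ratio is $1+y+O(\delta^2)$ and under
which $\wh R$ almost exhausts its FDR budget.

\paragraph{The least favourable model.}
Take
\begin{equation}\label{eq:uv}
\begin{aligned}
u&=\frac\rho n\Big(\frac{\ind_A}{\T}-1\Big),& v&=\frac{\psi-1+\rho}m&&\text{in case (B)},\\
u&=\frac\rho n\Big(\frac{\ind_A}{\T}-\frac{w}{P_0w}\Big),&
v&=\frac1m\Big(\psi-1+\rho\frac{w}{Qw}\Big)&&\text{in case (W)}.
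\end{aligned}
\end{equation}
These functions are centred and uniformly $O(\eta)$, and
\[
\sum_ku(Y_k)+\sum_iv(X_i)=y .
\]
Since $w^2\le w$, \eqref{eq:W} gives $nP_0u^2+mQv^2=O(\eta)$. Likewise
$\sum_ku(Y_k)^2+\sum_iv(X_i)^2=O(\eta)$ on $\Omega$, by Lemma~\ref{lem:event}(a). Thus
$\E L^2\le C$, and $L=1+y+O(\delta^2)$ on $\Omega$.

We claim that, with $w=w_h$ in case (W), there is a function $g=\ell+O(\eta)$ such that
\begin{equation}\label{eq:slack}
\E[L\av{g}{R}]\le\gamma\ \text{ for every competitor }R,\qquad
\E[L\av{g}{\wh R}]\ge\gamma-C\delta^3 .
\end{equation}
Here the competitors are the members of $\cB_\alpha$ in case (B) and of $\cC_\alpha$ in case (W).

In case (B), let $\wt\pi_0=\pi_0/\esssup\frac{1+u}{1+v}$, so that $\wt\ell\le\ell$, and let
$g=(\pi_0/\wt\pi_0)\wt\ell$. Then $\E[L\av{g}{R}]=(\pi_0/\wt\pi_0)\FDR_{\wt\theta}(R)$. So
\eqref{eq:slack} follows from the definition of $\cB_\alpha$ and from Lemma~\ref{lem:exact}.

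In case (W), equation \eqref{eq:water} reads $h\,Qw=\rho(1/m+\bar\pi_0/n)$. Hence, outside $A$,
\[
\frac{1+u}{1+v}=1+\frac1m-\rho w\Big(\frac1{nP_0w}+\frac1{mQw}\Big)+O(h^2)=1+\frac1m-hw+O(h^2).
\]
Moreover $\ell/\lmax\le1-h+hw$, with equality on $\{w>0\}$. Consider the function
$J=(\ell/\lmax)(1+u)/(1+v)$. On $\{w>0\}$ it equals $1-h+1/m+O(h^2)$. On the rest of $A^c$ it is
at most $1-h+1/m+Ch^2$, and on $A$ it is at most $1-c$. Let $\wt\pi_0=\bar\pi_0/\esssup J$. Then
$\wt\ell=J/\esssup J\le1$, and $\wt\ell\ge1-Ch^2$ on $\{w>0\}$. Lemma~\ref{lem:exact} gives
$\FDR_{\wt\theta}(\wh R)\ge\alpha-C\delta^3$. So \eqref{eq:slack} holds with $g=\lmax\wt\ell$.

\paragraph{The comparison.}
Apply Lemma~\ref{lem:Lagrange} with this $L$, this $g$ and $y_0=y$, so that $r^*=q+\wh x$. Work
on $\Omega$, and use Lemma~\ref{lem:event}(c) and \eqref{eq:local}. The first candidate of $\wh R$
has $\Phi\ge\Phi(R^*)-C\delta^3$. The second has $\Phi\ge\Phi(R^*)-C\delta^2$ and is chosen with
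probability $O(\delta)$. Outside $\Omega$ we use $|\Phi|\le1+CL$, and
$\E[(1+CL)\ind_{\Omega^c}]\le C\eta^4$ by the Cauchy--Schwarz inequality.

By \eqref{eq:posterior}, $\TD_\theta(R)/m=\E\Phi(R)+\lambda\E[L\av{g}{R}]$ for every procedure.
With \eqref{eq:growth} and \eqref{eq:slack}, we conclude that every competitor satisfies
\begin{equation}\label{eq:main}
\frac{\TD_\theta(R)-\TD_\theta(\wh R)}m\le C\delta^3-c\,\E\big[\ind_\Omega\big(d(R)^2+e(R)\big)\big].
\end{equation}
Together with Proposition~\ref{prop:valid}, this proves \eqref{eq:adaptopt} and the first claim
of Theorem~\ref{thm:BH}. For $\BH_\alpha$ the argument is the same, with an additional $O(1/n)$
in the second part of \eqref{eq:slack}.\qed

\subsection{Proof of Theorem~\ref{thm:price}, of \eqref{eq:adaptprice} and of
Corollary~\ref{cor:Storey}}\label{sec:proofprice}

We first show that, in case (B) and in case (W) with any weight satisfying \eqref{eq:W},
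\begin{equation}\label{eq:generalprice}
\frac{\TD^*_\theta(\gamma)-\TD_\theta(\wh R)}m
=\frac{\lambda\gamma}{2\rho}\E y^2+\lambda\big(\gamma-\FDR_\theta(\wh R)\big)+o(\eta).
\end{equation}

Apply Lemma~\ref{lem:Lagrange} with $L=1$, $y_0=0$ and $g=\ell$. Denote the resulting $\Phi$,
$r^*$ and $R^*$ by $\Phi^\circ$, $q+x^\circ$ and $R^\circ$. In $x^\circ=\wh x+(1-\ell_*)y/\kappa$
the terms in $\zeta$ cancel, so $x^\circ$ is a fixed linear combination of $D$ and $\xi$. Every
procedure satisfies
\begin{equation}\label{eq:oracleLagrange}
\TD_\theta(R)/m=\E\Phi^\circ(R)+\lambda\FDR_\theta(R).
\end{equation}
With $M=\E[\ind_\Omega\Phi^\circ(R^\circ)]$, inequality \eqref{eq:growth} gives
$\TD^*_\theta(\gamma)/m\le M+\lambda\gamma+C\delta^3$.

For the reverse inequality, let $R_\pm$ be the top set of size
$\lceil m(q+x^\circ\pm\delta^{3/2})\rceil$ on $\Omega$, and the empty set otherwise. By
\eqref{eq:Lambdahat}, on $\Omega$,
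\begin{equation}\label{eq:avl}
\frac{\wh\Lambda(q+x)}{q+x}=\gamma+\frac{\xi+(\ell_*-\gamma)x}q+O(\delta^2)\qquad\text{for }x=O(\delta).
\end{equation}
Since $\xi$ and $x^\circ$ are bounded and centred,
\[
\FDR_\theta(R_\pm)=\gamma\pm\frac{\ell_*-\gamma}q\,\delta^{3/2}+O(\delta^2).
\]
A suitable coin toss between $R_-$ and $R_+$ therefore has FDR exactly $\gamma$. Also
$\E\Phi^\circ(R_\pm)=M+O(\delta^3)$ by \eqref{eq:local}. Hence
$\TD^*_\theta(\gamma)/m=M+\lambda\gamma+O(\delta^3)$.

For the first candidate of $\wh R$ we have $d=-(1-\ell_*)y/\kappa+O(\delta^{3/2})$. So
\eqref{eq:local} and Lemma~\ref{lem:event}(c) give
\begin{equation}\label{eq:gapBH}
M-\E\Phi^\circ(\wh R)=\frac{(1-\ell_*)^2}{2\kappa}\E[y^2\ind_\Omega]+O(\delta^{5/2}).
\end{equation}
By \eqref{eq:uv}, $y$ is a sum of independent centred terms that are $O(\eta)$ and have total
variance $O(\eta)$. Thus $\E y^4=O(\eta^2)$, and the indicator can be removed at a cost $o(\eta)$.
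Finally $(1-\ell_*)^2/\kappa=\lambda\gamma/\rho$ and $\delta^{5/2}=o(\eta)$, so that
\eqref{eq:oracleLagrange} yields \eqref{eq:generalprice}.

In case (B), we have $\E y^2=\rho^2(1-\T)/(n\T)+\Var_Q\psi/m$ and
$\FDR_\theta(\wh R)=\gamma+O(\delta^3)$. With Theorem~\ref{thm:BH}, this proves
Theorem~\ref{thm:price}.

In case (W), $w$ vanishes on $A$ and $Q(\psi+\rho w/Qw)=1$. Therefore
\begin{equation}\label{eq:vary}
\E y^2=\frac{\rho^2}n\Big(\frac1\T+\frac{P_0w^2}{(P_0w)^2}\Big)
+\frac1m\Big(Q\psi^2+\rho^2\frac{Qw^2}{(Qw)^2}-1\Big).
\end{equation}
Take $w=w_h$ and put $\chi=Qw^2/Qw\in(0,1]$. By \eqref{eq:W},
$P_0w^2/(P_0w)^2=(1+O(h))\bar\pi_0\chi/Qw$. So \eqref{eq:water} gives
\[
\E y^2=\rho h\chi+\frac{\rho^2}{n\T}+\frac{Q\psi^2-1}m+O(h^2).
\]
Since $\ell=\lmax(1-h+hw)$ on $\{w>0\}$, Lemma~\ref{lem:exact} gives
$\gamma-\FDR_\theta(\wh R)=\gamma h(1-\chi)+O(\delta^3)$. Inserting both expressions in
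\eqref{eq:generalprice} and using \eqref{eq:adaptopt} proves \eqref{eq:adaptprice}.

The right side of \eqref{eq:adaptprice} is $O(mh)$ because $1/\tau\le Ch$. For the lower bound,
note that $\psi+\rho w/Qw$ vanishes on $\{q<U\le z_0\}$. By the Cauchy--Schwarz inequality, its
variance is at least $z_0-q$ times its second moment. Hence $\E y^2\ge c\,h\chi$, and the right
side of \eqref{eq:generalprice} is at least $c\,h\chi+\lambda\gamma h(1-\chi)+o(h)$, which is of
order $h$. This completes the proof of Theorem~\ref{thm:adaptive}.

Finally, suppose that $Q(B)>0$. Then $w_h\to\ind_B$ pointwise, so $Qw_h\to Q(B)$, $\chi\to1$ and
$h$ is of order $1/\tau$. By dominated convergence, the values of \eqref{eq:vary} for $w_h$ and
for $\ind_B$ differ by $o(1/\tau)$. For both weights, $\gamma-\FDR_\theta(\wh R)=o(1/\tau)$.
Corollary~\ref{cor:Storey} now follows from \eqref{eq:generalprice} and \eqref{eq:adaptopt}.\qed

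\subsection{Proof of Theorem~\ref{thm:FDP}}\label{sec:proofFDP}

We are in case (B).

\paragraph{Part (i).}
Use \eqref{eq:growth} for $\Phi^\circ$, together with \eqref{eq:oracleLagrange},
\eqref{eq:gapBH} and Lemma~\ref{lem:exact}. This gives
\[
\lambda\big(\gamma-\FDR_\theta(R)\big)+c\,\E\big[\ind_\Omega(d(R)^2+e(R))\big]
\le\frac{\TD_\theta(\wh R)-\TD_\theta(R)}m+C\delta^2\le o(\tau^{-1/2}).
\]
Both terms on the left are nonnegative. With \eqref{eq:symdiff}, we obtain
\begin{equation}\label{eq:near}
\E\av{\ell}{R}=\gamma+o(\tau^{-1/2}),\qquad |R\triangle\{i:X_i\in A\}|=o_P(m).
\end{equation}

We now use the argument of \citet{CR51}. Fix $t>0$ and put
\[
\sigma^2=\frac{\gamma^2(1-\T)}{n\T}+\frac{\Var_Q(\ell\ind_A)}{mq^2},\qquad
u=\frac{t\gamma}{n\sigma}\Big(\frac{\ind_A}\T-1\Big),\qquad
v=-\frac{t}{mq\sigma}(\ell\ind_A-\gamma q).
\]
Then $\sigma^2$ is of order $1/\tau$, the functions $u$ and $v$ are $O(t\sigma)$, and
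$nP_0u^2+mQv^2=t^2$. By \eqref{eq:LR}, $\E(L-1)^2\le e^{t^2}-1$. Choosing $\wt\pi_0$ as in case
(B) of Section~\ref{sec:proofmain}, we have $\E[L\av{g}{R}]\le\gamma$ with $g=\ell(1+u)/(1+v)$.

By \eqref{eq:near} and the law of large numbers,
\[
\av{g-\ell}{R}=\frac{Q\big(\ell(u-v)\ind_A\big)}q+o_P(\sigma)=t\sigma+o_P(\sigma).
\]
The left side is bounded by a constant times $\sigma$, so the remainder is also $o(\sigma)$ in
$L^2$. With \eqref{eq:near}, this gives $\E[(L-1)(\av{\ell}{R}-\gamma)]\le-t\sigma+o(\sigma)$. By
the Cauchy--Schwarz inequality,
\[
\liminf\ \sigma^{-2}\,\E(\av{\ell}{R}-\gamma)^2\ge\frac{t^2}{e^{t^2}-1},
\]
and the right side tends to $1$ as $t\to0$.

Given the observations and $R$, the FDP has mean $\av{\ell}{R}$ and variance
$\av{\ell(1-\ell)}{R}/(|R|\vee1)$. By \eqref{eq:near}, $m$ times this variance converges in
probability to $Q(\ell(1-\ell)\ind_A)/q^2$. By Fatou's lemma, $\E(\FDP(R)-\gamma)^2$ is at least
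$1+o(1)$ times
\[
\sigma^2+\frac{Q(\ell(1-\ell)\ind_A)}{mq^2}=\frac{\gamma^2(1-\T)}{n\T}+\frac{\gamma(1-\gamma q)}{mq}=V_{n,m}.
\]

For $R=\BH_\alpha$, Lemma~\ref{lem:event}(c) and \eqref{eq:avl} give on $\Omega$
\[
\av{\ell}{R}-\gamma=(\wh Q-Q)(\ell\ind_A)/q-\gamma\zeta+O(\delta^{3/2}).
\]
The leading term is bounded and has second moment $\sigma^2$. On $\Omega$ the conditional
variance is $O(1/m)$, and $\Omega^c$ contributes $O(\eta^8)$. Equality follows by bounded
convergence.

\paragraph{Part (ii).}
Since $\delta^3=o(1/\tau)$, inequality \eqref{eq:main} shows that $d(R)^2+e(R)=o_P(1/\tau)$, where
now $r^*=q+\wh x$. By Lemma~\ref{lem:event}(c), $|R|-|\BH_\alpha|=o_P(m/\sqrt\tau)$. By
\eqref{eq:symdiff}, $|R\triangle\BH_\alpha|=o_P(m)$.

Given the observations and $R$, the difference $|R\cap\cH_0|-|\BH_\alpha\cap\cH_0|$ has a mean of
absolute value at most $m\,e(R)+\big||R|-|\BH_\alpha|\big|$, and a variance at most
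$|R\triangle\BH_\alpha|$. As $m\ge\tau$, this difference is $o_P(m/\sqrt\tau)$. The same then
holds for the numbers of true discoveries. The claim follows because $|\BH_\alpha|/m\to q$ and
$|\cH_1|/m\to1-\pi_0$ in probability.\qed

\section{Conclusion}

In two-group models satisfying Assumptions~\ref{as:score} and~\ref{as:curve}, we have determined
to second order the largest expected number of true discoveries compatible with
distribution-free FDR control. Under the guarantee $\pi_0\alpha$ it is reached by conformal BH
with a rounding correction, and the fluctuations of BH are shared by every procedure that
reaches it. Under the guarantee $\alpha$ it is reached by a weighted Storey procedure. In each
case, validity at a single neighbouring model already imposes the whole second-order cost.

Three questions remain open. First, our model is fixed, so sparse regimes in which $\pi_0\to1$
are not covered. Second, in the situation of Remark~\ref{rem:necessary}, BH is not optimal and we
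have not identified the second-order optimum. Third, the score and the weight $w_h$ are taken as
given. Our upper bounds on power apply to procedures that learn them from the data, but we have
not determined the additional cost of this learning.

\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Proposition~\ref{prop:valid}}\label{app:valid}

Let $n<\infty$ and fix $j$. Let $W_j$ be the unordered collection $\{Y_1,\dots,Y_n,X_j\}$. Let
$\cG_j$ be the $\sigma$-field generated by $W_j$, by $(X_i)_{i\ne j}$ and by the labels. For
$i\ne j$ put
\[
p_i^j=\#\{z\in W_j:S(z)>S(X_i)\}/N,
\]
with $p_i^j=+\infty$ if $p_i$ has been set to $+\infty$. For critical values $t$, define
\[
K_j(t)=\max\{k\ge1:1+\#\{i\ne j:p_i^j\le t(k)\}\ge k\}.
\]
If $S(X_i)<S(X_j)$, then $p_i^j=p_i$. If $S(X_i)>S(X_j)$ and $p_i$ is finite, then
$p_i^j=p_i-1/N$ and $p_i\le p_j$. Hence
\[
\#\{i:p_i\le x\}=1+\#\{i\ne j:p_i^j\le x\}\qquad\text{for all finite }x\ge p_j .
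\]
The conditions defining $|\SU(t)|$ and $K_j(t)$ thus coincide for those $k$ with $t(k)\ge p_j$,
which form an upper interval. It follows that
\begin{equation}\label{eq:loo}
j\in\SU(t)\iff p_j\le t(K_j(t)),\qquad\text{and in this case }|\SU(t)|=K_j(t).
\end{equation}

For $\BH_\alpha^+$, let $a_j=\alpha$. For $\BH^w_\alpha$, let
\[
a_j=\alpha\cdot\frac1N\sum_{z\in W_j}w(z)\cdot m\int_0^1\prod_{i\ne j}\big(1-t\,w(X_i)\big)\,dt .
\]
This level is $\cG_j$-measurable, and it is the level actually used whenever $p_j$ is finite. If
$a_j=0$, then $j$ is not rejected. Otherwise put
\[
t^+=t^+_{a_j},\quad K_j^+=K_j(t^+),\quad
\varepsilon_j=\Big(1-\frac{t_{a_j}(K_j^+)}{t^+(K_j^+)}\Big)^{1/2},\quad
t^-=t_{a_j/(1+\varepsilon_j)},\quad K_j^-=K_j(t^-).
\]
The second candidate is contained in the first, and $\SU(t^-)\subset\SU(t^+)$. If $j$ belongs to
the first candidate, then $\varepsilon=\varepsilon_j$ by \eqref{eq:loo}, so the second candidate
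is $\SU(t^-)$. Let $R$ be the output of the procedure. On $\{H_j=0\}$, \eqref{eq:loo} gives
\begin{equation}\label{eq:cj}
\begin{split}
c_j:=\E\Big[\frac{\ind_{j\in R}}{|R|\vee1}\,\Big|\,\cG_j\Big]
={}&(1-\varepsilon_j)\frac{\P(p_j\le t^+(K_j^+)\mid\cG_j)}{K_j^+}\\
&+\varepsilon_j\frac{\P(p_j\le t^-(K_j^-)\mid\cG_j)}{K_j^-}.
\end{split}
\end{equation}

On $\{H_j=0\}$, the point $X_j$ is uniform on $W_j$ given $\cG_j$. Hence
\begin{equation}\label{eq:unif}
\P(p_j\le x\mid\cG_j)\le\lfloor Nx\rfloor/N .
\end{equation}
Equality holds if $x\le1$ and, for $\BH^w_\alpha$, if in addition $w$ vanishes at the
$\lfloor Nx\rfloor$ points of $W_j$ with the highest scores. Since
$t^+(K_j^+)/K_j^+=a_j/(m(1-\varepsilon_j^2))$, we get
\begin{equation}\label{eq:cjbound}
c_j\le\frac{a_j}{m(1+\varepsilon_j)}+\frac{\varepsilon_ja_j}{m(1+\varepsilon_j)}=\frac{a_j}m .
\end{equation}
Summing over $j\in\cH_0$ proves the claim for $\BH^+_\alpha$. For $\BH_\alpha$, \eqref{eq:loo} and
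\eqref{eq:unif} give directly
\begin{equation}\label{eq:cjplain}
\frac\alpha m-\frac1{NK_j(t_\alpha)}\le c_j\le\frac\alpha m .
\end{equation}
For $\BH^w_\alpha$, bound by $1$ the factors of the product in $a_j$ that correspond to
novelties. Given the labels and the novelties, the mean of $\sum_{j\in\cH_0}a_j/m$ is then at
most
\[
\alpha\,|\cH_0|\,P_0w\int_0^1(1-t\,P_0w)^{|\cH_0|-1}\,dt\le\alpha .
\]

For $n=\infty$ the same proof applies without $W_j$. In that case $p_i^j=p_i$,
$\varepsilon_j=0$, the average of $w$ over $W_j$ is replaced by $P_0w$, and the right side of
\eqref{eq:unif} is $x$. Equality holds there if $x\le1$ and $w$ vanishes at the points whose
$p$-value is at most $x$.\qed

\subsection{Proof of Lemma~\ref{lem:event}}\label{app:event}

Consider a function $g$ with $|g|\le1$ and an i.i.d.\ sample of size at least $\tau$. By
Bernstein's inequality, with probability at least $1-\eta^{10}$, the empirical mean of $g$
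differs from its expectation by at most
\[
C\Big(\frac{\E g^2\,\log(1/\eta)}\tau\Big)^{1/2}+C\frac{\log(1/\eta)}\tau .
\]
We apply this, in both samples, to $\ind_A$, to $(\ell-\ell_*)\ind_A$, to $w$ in case (W), and to
$\ind_{U\le z}-\ind_A$ for $z$ in a grid of $[0,1]$ with mesh $\delta^2$. There are $O(1/\eta)$ such
functions. Let $\Omega$ be the event on which all these bounds hold, so that
$\P(\Omega^c)\le\eta^8$. Part (a) follows from $1/\tau\le C\eta$, from $w^2\le w$ and from
\eqref{eq:W}.

The variable $U$ has a bounded density under $Q$ and under $P_0$. Using monotonicity between
grid points, we get on $\Omega$, for all $z\in[0,1]$,
\begin{equation}\label{eq:osc}
|(\wh Q-Q)(\ind_{U\le z}-\ind_A)|+|(\wh P-P_0)(\ind_{U\le z}-\ind_A)|\le C\delta\big(|z-q|^{1/2}+\delta\big).
\end{equation}
Take $z=U_{(\lceil mr\rceil)}$, for which $\wh Q(U\le z)=r+O(1/m)$. Then \eqref{eq:osc} first gives
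$z=r+O(\delta)$, and a second application gives (b).

For (c), we begin with the level. In case (B), set $\wh a=\alpha$. In case (W), the inequalities
$(1-t)^{w}\le1-tw\le e^{-tw}$ show that the integral in \eqref{eq:level} lies between
$1/(1+m\wh Qw)$ and $1/(m\wh Qw)$. On $\Omega$, the sums $m\wh Qw$ and $n\wh Pw$ are at least
$c/\eta$, and passing from $\wh a$ to $a_j$ changes each of them by at most $1$. So $\wh a$ and all
the $a_j$ equal $\alpha(\wh Pw/\wh Qw)(1+O(\eta))$. In both cases, therefore,
\begin{equation}\label{eq:levelexp}
\pi_0\wh a=\gamma(1-s)+O(\delta^2),\qquad\pi_0a_j=\gamma(1-s)+O(\delta^2).
\end{equation}

Now consider any critical values with $\pi_0t(k)=\gamma(1-s+b)k/m+O(\delta^2)$, where
$b=O(\delta)$. Let $p_{(k)}$ be the $p$-value of the test point of rank $k$. It equals
$\wh P(U\le U_{(k)})+O(1/n)$ or $+\infty$, the latter only if $U_{(k)}>z_0$. It is nondecreasing in
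$k$. Hence $\SU(t)$ is the top set of size $\max\{k:p_{(k)}\le t(k)\}$. Write $k/m=q+x$. By the
convexity of $\Lambda$,
\[
\pi_0(p_{(k)}-t(k))\ge\Lambda(q+x)-\gamma(q+x)-C\delta\ge(\ell_*-\gamma)x-C\delta,
\]
which is positive once $x$ exceeds a constant multiple of $\delta$. For $x=O(\delta)$, part (b) and
\eqref{eq:osc} give
\begin{align*}
\pi_0(p_{(k)}-t(k))&=\ell_*(x-D)-\gamma x+\gamma q\zeta+O(|b|+\delta^{3/2})\\
&=(\ell_*-\gamma)(x-\wh x)+O(|b|+\delta^{3/2}).
\end{align*}
It follows that
\begin{equation}\label{eq:size}
|\SU(t)|/m=q+\wh x+O(|b|+\delta^{3/2}).
\end{equation}
Moreover, $|\SU(t)|\le K_j(t)\le\max\{k:p_{(k-1)}\le t(k)+1/N\}$, with $p_{(0)}=0$. The same
estimates thus give
\begin{equation}\label{eq:sizeloo}
K_j(t)/m=q+O(\delta)\qquad\text{for all }j.
\end{equation}

By \eqref{eq:levelexp}, we can apply \eqref{eq:size} with $b=0$ to $t_{\wh a}$ and $t^+_{\wh a}$.
Then \eqref{eq:BHplus} gives $\varepsilon^2\le m/(N\wh aK)=O(1/n)$, so $\varepsilon=O(\delta)$.
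Hence \eqref{eq:size} applies to the second candidate with $b=O(\delta)$. This proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

We use the notation of Appendix~\ref{app:valid} under $\wt\theta$, so that
$\FDR_{\wt\theta}(\wh R)=\sum_j\E_{\wt\theta}[\ind_{H_j=0}\,c_j]$. On $\{H_j=0\}$ we always have
$0\le a_j-mc_j\le a_j$, by \eqref{eq:cjbound}.

On $\Omega$, \eqref{eq:levelexp} and \eqref{eq:sizeloo} give $K_j^+/m=q+O(\delta)$, then
$\varepsilon_j=O(n^{-1/2})$, and then $K_j^-/m=q+O(\delta)$. So both thresholds in \eqref{eq:cj}
are $\T+O(\delta)<1$. In case (W), we also have $\wh P(U\le z_0)\ge\T+c$, and $w$ vanishes on
$\{U\le z_0\}$. Equality therefore holds in \eqref{eq:unif} at both thresholds. The first
threshold is a multiple of $1/N$, so only the second is affected by rounding. Hence
\[
a_j-mc_j\le\frac{m\varepsilon_j}{NK_j^-}=O(n^{-3/2})=O(\delta^3)\qquad\text{on }\Omega\cap\{H_j=0\}.
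\]

Next, $\P_{\wt\theta}(\Omega^c)\le(\E L^2\,\P(\Omega^c))^{1/2}\le C\eta^4$. Suppose that
$\E_{\wt\theta}[\ind_{H_j=0}\,a_j^2]\le C$. Then, by the Cauchy--Schwarz inequality, $\Omega^c$
contributes $O(\eta^2)=O(\delta^3)$, and
\[
\FDR_{\wt\theta}(\wh R)=\E_{\wt\theta}[\ind_{H_1=0}\,a_1]+O(\delta^3).
\]
This settles case (B), where $a_j=\alpha$. The claim for $\BH_\alpha$ follows in the same way from
\eqref{eq:cjplain} and \eqref{eq:sizeloo}.

In case (W), given $H_j=0$, the two random factors of $a_j$ are independent. The average of $w$
over $W_j$ has mean $\wt P_0w$ and second moment at most
$(\wt P_0w)^2+\wt P_0w/N\le C(\wt P_0w)^2$. The other factor is the conditional mean of $m/(1+Z)$
given the test points, where $Z$ is a sum of conditionally independent Bernoulli variables with
parameters $w(X_i)$, $i\ne j$. Unconditionally, $Z$ is binomial with parameters $m-1$ and
$\wt Qw$. So this factor has mean $(1-(1-\wt Qw)^m)/\wt Qw$, and its second moment is at most
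\[
\E_{\wt\theta}\frac{2m^2}{(Z+1)(Z+2)}\le\frac2{(\wt Qw)^2}.
\]
Since $\wt P_0w\le C\,\wt Qw$, the required second moment bound holds. Finally,
$\wt\pi_0\wt P_0w=\wt Q(\wt\ell w)$, and $(1-\wt Qw)^m\le e^{-c/\eta}$ by \eqref{eq:W}. Therefore
$\E_{\wt\theta}[\ind_{H_1=0}\,a_1]=\alpha\,\wt Q(\wt\ell w)/\wt Qw+O(\delta^3)$.\qed

\end{document}
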